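# Beyond Posted Prices in the Repeated Mediated Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the repeated mediated newsvendor problem, a mediator arranges trades between suppliers with private unit costs and retailers with private utility functions. Its regret has so far been measured against the best posted price. For one indivisible good, a theorem of Hagerty and Rogerson justifies this benchmark: no incentive compatible, individually rational, and budget balanced mechanism does better, even with randomization. We show that this fails once retailers choose quantities. For a divisible good, a lottery mechanism with the same three properties can obtain almost all of the first-best gain from trade while every price obtains almost none. With $N$ possible order sizes, the worst-case ratio between the best mechanism and the best price is exactly $N$. We then take the best mechanism as the benchmark, for a mediator who observes the parties' reports. If the good is divisible and utilities range over an affine family of dimension $D\ge5$, the minimax regret is $\Theta(T^{1-1/D})$. With no bound on $D$, it is linear.

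## 1 Introduction

In a newsvendor problem, a retailer facing a unit price decides how much to order according to a private utility function. Bolić et al. [2025] introduced the repeated mediated newsvendor problem (RMNP), in which a platform sets this price for a sequence of supplier/retailer pairs so as to maximize the gain from trade. They proved that the minimax regret against the best fixed price is $T^{2/3}$, up to logarithmic factors.

### 1.1 Motivations

A posted price has three attractive properties: truthful behavior is a dominant strategy, nobody loses by participating, and the mediator neither pays nor collects money. Following Hagerty and Rogerson [1987], we call a mechanism with these properties *robust*. They proved that every robust mechanism for one indivisible good is essentially a random posted price. In bilateral trade, a learner who competes with the best price therefore competes with every robust mechanism.

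Bolić et al. show that posted prices remain robust in the RMNP, and observe that full efficiency cannot be required as well. This leaves two questions open. How much more than a price can a robust mechanism achieve? And how fast can the best one be learned?

### 1.2 Formal setting

The set of order sizes, or *lots*, is $Q=\{1/N,2/N,\dots,1\}$ for some $N\in\mathbb N$, or $Q=(0,1]$. We denote the second case, which is the divisible good of Bolić et al., by $N=\infty$.

The supplier has a unit cost $c\in(0,1)$. A retailer with utility $u$, where $u(0)=0$, is described by the unit values $a(q):=u(q)/q$. Let $\mathcal A$ be the set of upper semi-continuous $a\colon Q\to(0,1)$ whose *choke price* $b(a):=\sup_q a(q)$ is below $1$. We identify numbers with constant functions, so $\beta\in(0,1)$ is also the retailer with utility $\beta q$.

A *lottery* delivers at most one lot. We encode it by the measure $y(\mathrm dq):=q\,\mathbb P[\text{lot}\in\mathrm dq]$. Thus a measure $y\ge0$ is a lottery if and only if its total probability $\int q^{-1}\mathrm dy$ is at most $1$. Its expected quantity is $|y|:=y(Q)\le 1$, and its expected utility is $\langle a,y\rangle:=\int a\,\mathrm dy$. We write $e_q$ for the unit mass at $q$.

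A *mechanism* $M$ maps reports $(a,c)$ to a lottery $y(a,c)$ and an expected transfer $\tau(a,c)$ from the retailer to the supplier. Budget balance is built into this definition. The expected quantity, the retailer's gain, the supplier's gain, and the gain from trade are
$$X:=|y|,\qquad B:=\langle a,y\rangle-\tau,\qquad S:=\tau-cX,\qquad W:=B+S=\langle a-c,y\rangle .$$
We require $W$ to be Borel on finite-dimensional sets of reports. The mechanism is *robust* if, for all $a,a'\in\mathcal A$ and $c,c'\in(0,1)$,
$$B(a,c)\ge\max\{0,\langle a,y(a',c)\rangle-\tau(a',c)\},\qquad S(a,c)\ge\max\{0,\tau(a,c')-cX(a,c')\}.$$
The parties are risk neutral, and the only expectation here is over the mediator's lottery. Under a posted price $p$, the retailer orders a quantity maximizing $u(q)-pq$, with ties going to the larger order, and trade occurs if $c\le p$. We denote the resulting gain from trade by $g(p,a,c)$.

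**Online learning protocol**

```
for each time t = 1, 2, ... do
    A supplier with private cost C_t and a retailer with private unit values A_t arrive
    The mediator announces a robust mechanism M_t
    The parties report (A_t, C_t), as is their dominant strategy, and M_t is executed
```

For a random pair $(A,C)$, let $\mathrm{GFT}(M):=\mathbb E[W_M(A,C)]$ and
$$\mathrm{PRICE}:=\sup_p\mathbb E[g(p,A,C)],\qquad \mathrm{OPT}:=\sup_{M\text{ robust}}\mathrm{GFT}(M),\qquad \mathrm{FB}:=\mathbb E\Big[\sup_q q\,(A(q)-C)^+\Big].$$
Then $\mathrm{PRICE}\le\mathrm{OPT}\le\mathrm{FB}$. The *regret* is
$$R_T:=T\cdot\mathrm{OPT}-\mathbb E\Big[\sum_{t=1}^T W_{M_t}(A_t,C_t)\Big].$$

**Assumption 1.1.** The pairs $(A,C),(A_1,C_1),(A_2,C_2),\dots$ are i.i.d.

**Assumption 1.2.** $A$ and $C$ are independent.

**Assumption 1.3.** The cdf of $C$ is $m$-Lipschitz.

**Assumption 1.4.** $b(A)\le1-\gamma$ almost surely, for some $\gamma>0$.

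**Assumption 1.5.** $A$ lies in a known affine space of bounded Borel functions of dimension at most $D$.

The first three assumptions are those of Bolić et al. The fourth adds a margin to their requirement that retailers gain nothing at price $1$. The fifth is new. It holds automatically with $D=N$ when $N$ is finite, and it holds for newsvendors whose demand distributions are mixtures of $D$ known scenarios.

### 1.3 Overview of our results

1. For a divisible good, a robust mechanism can obtain a $1-\varepsilon$ fraction of the first best on an instance where no price obtains more than an $\varepsilon$ fraction (Theorem 3.1).
2. With $N$ lots, the supremum of $\mathrm{OPT}/\mathrm{PRICE}$ is exactly $N$ (Theorem 3.2). The case $N=1$ is the classical optimality of posted prices.
3. Algorithm 1 has regret $O(T^{1-1/D})$ against all robust mechanisms, for $D\ge5$ (Theorem 4.3).
4. This rate is optimal whenever $D<N\le\infty$. Without Assumption 1.5, the divisible problem is unlearnable (Theorem 5.1).

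### 1.4 Techniques and challenges

**Running several prices at once.** Offers at different prices can be combined truthfully by adding their lotteries. However, a retailer who likes many offers can push the total probability above $1$, and for one indivisible good this forces the offers to share a single unit of probability. With several lots, each offer can include a small chance of a large lot. Retailers who like many offers prefer this option, which uses almost no probability.

**Bounding every robust mechanism.** The retailer's type may be infinite-dimensional. We compare each retailer with retailers of linear utility, for whom the one-good theory applies. This yields a single measure on prices that controls the whole mechanism.

**Discontinuous rewards.** The gain from trade is discontinuous in the reports, so an empirically optimal mechanism may overfit. We sandwich it using finite differences of the retailer's gain, which is convex in $a$. The metric entropy of convex functions then gives the rate.

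**Identifying the optimum.** A regret lower bound requires the exact value of $\mathrm{OPT}$. We build an instance in which a very large family of menus is exactly optimal. Replacing the population by a finite random sample of it breaks these ties in a way that is slow to learn.

### 1.5 Related work

Myerson and Satterthwaite [1983] proved that efficiency is incompatible with incentives, participation, and budget balance. Hagerty and Rogerson [1987] characterized the robust mechanisms for one good; see also Čopič and Ponsatí [2016].

The closest work on several units is by Gerstgrasser et al. [2019]. When both parties have increasing valuations, or increasing submodular ones, they prove that deterministic robust mechanisms use a single unit price. Their randomized mechanism is a random choice of such a price. Barberà and Jackson [1995] prove a related rigidity theorem for exchange economies. Segal-Halevi and Hassidim [2017] also find a loss equal to the number of units, for a different comparison: their price is exogenous, and their benchmark is the best trade at that price.

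Lotteries are known to give unbounded improvements in monopoly revenue [Briest et al., 2010], where there is no privately informed seller and no budget to balance. If dominant strategies are weakened to Bayesian incentives, a constant fraction of the first best is attainable [Deng et al., 2022]. The optimal fraction is one half [Liu et al., 2026], also for multidimensional types [Bergemann et al., 2026].

Online bilateral trade was introduced by Cesa-Bianchi et al. [2021]. Benchmarks beyond a fixed price have been studied under global budget balance [Bernasconi et al., 2024, Lunghi et al., 2026], for profit [Di Gregorio et al., 2026], and for Bayesian mechanisms learned from samples [Shi et al., 2026]. All of these concern one-dimensional types.

We borrow three ideas. Geometrically weighted distributions that defeat fixed prices appear in Blumrosen and Dobzinski [2016]. Discounting a menu to make it insensitive to small errors is an idea attributed to Nisan [Chawla et al., 2007]. Large random supports are used for sample complexity lower bounds by Dughmi et al. [2014].

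## 2 Robust mechanisms for the RMNP

We begin with two constraints that every robust mechanism obeys.

**Lemma 2.1.** *For every robust mechanism there is a measure $\mu$ on $(0,1)$, of total mass at most $1$, such that for all $a\in\mathcal A$ and $c\le c'$:*

*(i) $X(a,c)\le\mu([c,b(a)])$;*

*(ii) $0\le B(a,c)-B(a,c')\le4\mu([c,c'])$.*

*Proof sketch (full proof in Appendix A).* Linear retailers face a random price with law $\mu$. Part (i) holds because they do not wish to imitate $a$. Part (ii) follows from the supplier's incentives along the segment joining $a$ to a linear retailer. □

Our constructions all have the following form.

**Stacks.** An *offer* is a price $p_k$ together with a finite set $Y_k$ of lotteries, called options, that contains $0$. A *stack* is a finite list of offers. From each offer the retailer picks $y_k(a)\in Y_k$ maximizing $\langle a-p_k,y\rangle$. Ties go to the larger expected quantity, and then follow a fixed order. The supplier accepts the offers with $p_k\ge c$. The outcome is $\sum_{k:\,p_k\ge c}y_k(a)$, and a lot delivered under offer $k$ is paid at $p_k$ per unit. The stack is *feasible* if $\sum_ky_k(a)$ is a lottery for every $a\in\mathcal A$.

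**Lemma 2.2.** *A feasible stack is robust. If each option involves at most one lot, neither party loses in any realization of the lottery.*

*Proof.* Each party's gain is a sum over offers. Truthful behavior maximizes every term and makes it nonnegative, and a party's report does not affect the other party's choices. An option involving a single lot $q$ is executed only if $c\le p_k\le a(q)$. □

## 3 How far posted prices are from optimal

For a divisible good, the gap is as large as it could be. It already appears for the capped-linear utilities used in the experiments of Bolić et al.

**Theorem 3.1.** *Let $N=\infty$ and $\varepsilon>0$. There are a robust mechanism $M$ and an instance with capped-linear utilities, satisfying Assumptions 1.1–1.4 with $m=2$ and $\gamma=1/2$, such that $\mathrm{FB}>0$,*
$$\mathrm{GFT}(M)\ge(1-\varepsilon)\,\mathrm{FB},\qquad\text{and}\qquad\mathrm{PRICE}\le\varepsilon\,\mathrm{FB}.$$
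*Under $M$, neither party loses in any realization.*

*Proof sketch (full proof in Appendix B).* We stack $n$ offers, with much larger lots at higher prices. A retailer who buys at a high price prefers, at every lower price, a tiny chance of that large lot. Hence each offer can deliver its own lot with probability close to $1$. □

With finitely many lots, we can determine the gap exactly.

**Theorem 3.2.** *Let $N<\infty$. For every distribution of $(A,C)$,*
$$\mathrm{OPT}\le N\cdot\mathrm{PRICE}.$$
*For every $\varepsilon>0$, some instance with increasing concave utilities satisfies Assumptions 1.1–1.4 and $\mathrm{OPT}>(N-\varepsilon)\,\mathrm{PRICE}$.*

*Proof sketch (full proof in Appendix B).* By Lemma 2.1(i), a price drawn from $\mu$ obtains a $1/N$ fraction of the mechanism's gain at every profile. The matching stack uses only the smallest and the largest lot. □

Bolić et al. [2025, Theorem 3.3] give a price-posting algorithm whose expected gain is at least $T\cdot\mathrm{PRICE}-\widetilde O(T^{2/3})$ under Assumptions 1.1–1.4. By Theorem 3.2, it gains at least $T\cdot\mathrm{OPT}/N-\widetilde O(T^{2/3})$. No algorithm that posts one price per round can improve the factor $N$.

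## 4 A no-regret algorithm against all robust mechanisms

For $\delta\in(0,1)$, let $\phi(x):=(1-\delta)x+\delta$, applied to both costs and unit values. The *discounted* version $M^\delta$ of $M=(y,\tau)$ is
$$y^\delta(a,c):=y(\phi(a),\phi(c)),\qquad\tau^\delta(a,c):=\frac{(\tau-\delta X)(\phi(a),\phi(c))}{1-\delta}.$$
The gain of type $a$ reporting $a'$ in $M^\delta$ is $1/(1-\delta)$ times that of type $\phi(a)$ reporting $\phi(a')$ in $M$, and likewise for the supplier. Hence $M^\delta$ is robust whenever $M$ is.

Extend $B(a,s)$ and $S(a,s)$ to $s\le0$ by their limits at $0$, and to $s\ge1$ by $0$. The *optimistic gain* of $M$ is
$$\widehat W_M(a,c):=\frac1\delta\int_{c-\delta}^cB(a,s)\,\mathrm ds+(1-c)\int_0^{1-\gamma}\mathbb I\{c\le s\}\,\frac{B(\phi(a),s)-(1-\delta)B(a,s)}{\delta(1-s)^2}\,\mathrm ds .$$

**Algorithm 1**

```
input: horizon T ≥ 2, margin γ, dimension D, the affine space of Assumption 1.5
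init: set δ := T^(-1/D) and run any robust mechanism at time 1
for each time t = 2, ..., T do
    Select a robust M whose average optimistic gain on the past reports is within δ of the supremum
    Announce M^δ and receive the reports (A_t, C_t)
```

Two lemmas explain this choice. Throughout, $\kappa_D$ denotes constants that depend only on $D$.

**Lemma 4.1.** *Let $M$ be robust. If $b(a)\le1-\gamma$, then $W_M(a,c)\le\widehat W_M(a,c)$. Under Assumptions 1.2–1.4,*
$$\mathbb E[\widehat W_M(A,C)]\le\mathrm{GFT}(M^\delta)+2m\delta.$$

**Lemma 4.2.** *Under Assumptions 1.1 and 1.5 with $D\ge5$, for all $n\ge1$,*
$$\mathbb E\Big[\sup_{M\text{ robust}}\Big|\frac1n\sum_{t=1}^n\widehat W_M(A_t,C_t)-\mathbb E[\widehat W_M(A,C)]\Big|\Big]\le\frac{\kappa_D}{\gamma\delta}\,n^{-2/D}.$$

**Theorem 4.3.** *Let $N\le\infty$ and $D\ge5$. Under Assumptions 1.1–1.5, Algorithm 1 satisfies*
$$R_T\le\kappa_D\,(m+1/\gamma)\,T^{1-1/D}.$$

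*Proof sketch (full proofs in Appendix C).* In round $t$, discounting costs $O(\delta)$ and estimation costs $O(t^{-2/D}/\delta)$. The choice of $\delta$ balances the two. □

## 5 Optimality of Algorithm 1

**Theorem 5.1.** *The following hold for instances satisfying Assumptions 1.1–1.4 with $m=2$ and $\gamma=1/8$.*

*(i) Let $5\le D<N\le\infty$. There is a $D$-dimensional affine space on which the worst-case regret of every algorithm is $\Omega(T^{1-1/D})$. The constant depends only on $D$ and $N$.*

*(ii) Let $N=\infty$. Without Assumption 1.5, the worst-case regret of every algorithm is $\Omega(T)$.*

*Proof sketch (full proof in Appendix D).* We construct a distribution of retailers for which every single offer at price $1/2$ that includes the full lot is optimal. The hard instance is uniform on $n$ independent draws from it. An offer tailored to these draws gains an extra $\Omega(n^{-1/D})$ per round. An algorithm that has seen at most $T$ of them gains an extra $O(T^{1-1/D}/n)$. □

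## 6 Conclusions, limitations, and future directions

Once retailers choose quantities, the best price no longer represents the best robust mechanism. The loss is a factor of exactly $N$ with $N$ lots, and it is unbounded for a divisible good. The best mechanism can still be learned, at a rate determined by the dimension of the retailers' utilities.

Some limitations remain.

- The instances of Section 3 have small absolute gains. Those approaching the factor $N$ use large $m$, small $\gamma$, and a mechanism that is individually rational only in expectation over its lottery.
- The regret bounds do not match for $D\le4$. For unrestricted utilities on $6\le N<\infty$ lots, they leave the exponent between $1-1/(N-1)$ and $1-1/N$.
- The utilities in Theorem 5.1 are not concave.
- Algorithm 1 observes full reports, which is more feedback than in Bolić et al., and we make no claim about its running time.

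Natural next steps are to find the optimal ratio when no party may lose in any realization, and the optimal regret when the mediator sees only orders and acceptances.

## A Missing details for Section 2

Fix a robust mechanism. By incentive compatibility,
$$B(a,c)=\sup_{a'\in\mathcal A}\big(\langle a,y(a',c)\rangle-\tau(a',c)\big).$$
This formula extends $B(\cdot,c)$ to all bounded Borel functions. The extension is convex, nondecreasing, and $1$-Lipschitz in the sup norm, and $y(a,c)$ is a subgradient at $a\in\mathcal A$. Likewise, $S(a,\cdot)$ is convex with subgradient $-X(a,\cdot)$. If $c>b(a)$, then $0\le W\le(b(a)-c)X$ forces $X=B=S=\tau=0$. Therefore
$$S(a,c)=\int_c^1X(a,s)\,\mathrm ds,\qquad0\le B(a,c)\le W(a,c)\le(b(a)-c)^+X(a,c).\tag{1}$$

*Proof of Lemma 2.1.*

**Step 1. Linear retailers.** This step is the theorem of Hagerty and Rogerson, proved here for completeness. For constants $\beta$, the function $X(\beta,c)$ is nondecreasing in $\beta$ and nonincreasing in $c$. For $c<\beta$, the identity $W=B+S$ reads
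$$(\beta-c)X(\beta,c)=\int_c^\beta X(s,c)\,\mathrm ds+\int_c^\beta X(\beta,s)\,\mathrm ds.\tag{2}$$
Apply $\partial_\beta\partial_c$ in the sense of distributions. The left side gives $(\beta-c)\partial_\beta\partial_cX+\partial_cX-\partial_\beta X$, and the right side gives $\partial_cX-\partial_\beta X$. So $\partial_\beta\partial_cX=0$ on the triangle $\{c<\beta\}$. Hence $X(\beta,c)=F(\beta)-G(c)$ almost everywhere on it, with $F$ and $G$ nondecreasing.

Substituting in (2) gives $\int_c^\beta(F-G)=0$ for almost all $c<\beta$, so $F=G$ almost everywhere. Let $\mu:=\mathrm dF$. Its mass is at most $1$ because $X\le1$. By monotonicity, $X(\beta,c)\le\mu([c,\beta])$ for all $c\le\beta$.

**Step 2. Part (i).** Fix $\beta\in(b(a),1)$ and set $E(c):=S(a,c)-S(\beta,c)$. Retailer $\beta$ does not gain by reporting $a$. Since $\tau=cX+S$, this says
$$(\beta-c)\big(X(a,c)-X(\beta,c)\big)\le E(c).\tag{3}$$
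By (1), $E'(c)=X(\beta,c)-X(a,c)$ almost everywhere. So (3) implies that $E(c)/(\beta-c)$ is nondecreasing on $(0,\beta)$. It is nonpositive on $(b(a),\beta)$, where $S(a,c)=0$, and hence on all of $(0,\beta)$. Now (3) gives $X(a,c)\le X(\beta,c)\le\mu([c,\beta])$ for $c\le b(a)$. Let $\beta\downarrow b(a)$.

**Step 3. Part (ii).** For $z\in(0,1)$ and $\lambda\in(0,1]$, let $a_\lambda:=(1-\lambda)z+\lambda a$. For each $s$, the derivative of $\lambda\mapsto B(a_\lambda,s)$ is $\langle a_\lambda-z,y(a_\lambda,s)\rangle/\lambda$ almost everywhere. Thus
$$\frac{\mathrm d}{\mathrm d\lambda}\frac{B(a_\lambda,s)}\lambda=\frac{\tau(a_\lambda,s)-zX(a_\lambda,s)}{\lambda^2}.$$
The numerator is the gain of a supplier with cost $z$ who reports $s$, so it is largest at $s=z$. Let $c<c'$ and $H(\lambda):=\big(B(a_\lambda,c)-B(a_\lambda,c')\big)/\lambda$.

With $z=c$, the function $H$ is nondecreasing. It is nonnegative for small $\lambda$, because then $b(a_\lambda)<c'$. So $H(1)\ge0$, which is the first inequality.

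With $z=c'$, the function $H$ is nonincreasing. Let $\Delta:=c'-c$, and note that $b(a_\Delta)<c+2\Delta$. By (1) and part (i),
$$B(a,c)-B(a,c+\Delta)=H(1)\le H(\Delta)\le\frac{B(a_\Delta,c)}\Delta\le2\mu([c,c+2\Delta)).$$
For a general interval $[c,c']$, sum this bound over a partition into equal steps of length $\Delta$. The total is at most $4\mu([c,c'+\Delta))$. Let $\Delta\to0$. □

## B Missing details for Section 3

Both constructions use the following family of instances.

**Lemma B.1.** *Let $0<p_1<b_1<\dots<p_n<b_n<1$. Let $a^k\in\mathcal A$ have choke price $b_k$, and put $s_k:=\sup_qq(a^k(q)-p_k)>0$. Suppose that a robust $M$ satisfies $B(a^k,c)\ge\theta s_k$ whenever $c\le p_k$. Then, for each $\varepsilon'>0$, there are $Z>0$ and an instance satisfying Assumptions 1.1–1.4, with $A\in\{a^1,\dots,a^n\}$ and $C\le p_n$, such that*
$$\mathrm{GFT}(M)\ge\theta nZ,\qquad\mathrm{PRICE}\le(1+\varepsilon')Z,\qquad\mathrm{FB}\le(1+\varepsilon')nZ.$$

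*Proof.* Take $h>0$ so small that the intervals $[p_k-h,b_k]$ are disjoint subsets of $(0,1)$. Let $C$ be uniform on $J_i:=[p_i-h,p_i]$ with probability proportional to $h^{-i}$. Independently, let $A=a^k$ with probability proportional to $h^k/s_k$. Then, for some $Z>0$,
$$\mathbb P[A=a^k,\ C\in J_i]=Zh^{k-i}/s_k.$$
Write $s:=\min_ks_k$.

- If $i>k$, no trade has positive gain.
- The events with $i<k$ have total probability at most $Zn^2h/s$, and gains are at most $1$.
- Each event with $i=k$ contributes at least $\theta Z$ to $\mathrm{GFT}(M)$ and at most $Z(1+h/s)$ to $\mathrm{FB}$. A price $p$ trades on it only if $p\in[p_k-h,b_k]$, which holds for at most one $k$.

The claim follows once $(n^2+1)h/s\le\varepsilon'$. □

*Proof of Theorem 3.1.* Fix $n$ and $r\in(0,1)$. For $k=1,\dots,n$, set
$$\Delta:=\frac1{4(n+1)},\quad p_k:=\frac14+k\Delta,\quad b_k:=p_k+\frac\Delta2,\quad q_k:=r^{n-k},\quad\rho:=\frac1{1+nr/\Delta}.$$
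Besides $0$, the offer at price $p_k$ has a *main* option, which is lot $q_k$ with probability $\rho$. For each $j>k$ it also has a *side* option, which is lot $q_j$ with probability $\rho q_k/(\Delta q_j)\le\rho r/\Delta$.

To check feasibility, fix $a\in\mathcal A$ and let $l$ be the last offer from which $a$ picks a nonzero option. If there is none, there is nothing to check. That option involves a lot $q_j$ with $j\ge l$ and $a(q_j)\ge p_l$. At any offer $k<l$, the side option for $q_j$ is worth
$$\rho q_k\,\frac{a(q_j)-p_k}\Delta\ge\rho q_k>\rho q_k\,(a(q_k)-p_k),$$
so it beats the main option. Thus at most one main option is picked, and the total probability is at most $\rho+n\rho r/\Delta=1$. Lemma 2.2 now shows that the stack is robust and that no party ever loses.

Let $a^k$ correspond to the utility $b_k\min\{q,q_k\}$. Then $s_k=(b_k-p_k)q_k$, and the main option of offer $k$ is worth $\rho s_k$. Lemma B.1 with $\theta=\rho$ gives
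$$\frac{\mathrm{GFT}(M)}{\mathrm{FB}}\ge\frac\rho{1+\varepsilon'},\qquad\frac{\mathrm{PRICE}}{\mathrm{FB}}\le\frac{1+\varepsilon'}{\rho n}.$$
Choose $n$ large, and then $r$ and $\varepsilon'$ small.

Finally, keep this cost distribution with a small probability $\omega$, and otherwise draw $C$ uniformly from $(1/2,1)$. Since $b_n<1/2$, this multiplies all three quantities by $\omega$. For small $\omega$, the density of $C$ is at most $2$. □

*Proof of Theorem 3.2.*

**Upper bound.** If $c\le p\le b(a)$, the retailer orders some $q\ge1/N$ at price $p$ and gains at least $(b(a)-p)/N$. The supplier gains at least $(p-c)/N$. So $g(p,a,c)\ge(b(a)-c)/N$. By (1) and Lemma 2.1(i), every robust mechanism satisfies
$$W(a,c)\le(b(a)-c)^+\mu([c,b(a)])\le N\int g(p,a,c)\,\mathrm d\mu(p).$$
Take expectations and recall that $\mu$ has mass at most $1$.

**Lower bound.** The case $N=1$ is trivial, so let $N\ge2$. Fix $n$ and $\eta>0$, and set
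$$\zeta:=\frac\eta{1+\eta},\qquad p_k:=1-\zeta^{2k},\qquad\rho:=\frac1{N+n(1+2\eta)}.$$
For $k=1,\dots,n$, the offer at price $p_k$ has three options: $0$, the *mixed* option $\rho(e_{1/N}+\eta e_1)$, and the *large* option $\rho(1+2\eta)e_1$. The last two have total probabilities $\rho(N+\eta)$ and $\rho(1+2\eta)$.

If $a$ picks the mixed option at price $p_k$, comparison with the other two gives
$$a(1/N)-p_k\ge-\eta\,(a(1)-p_k),\qquad a(1/N)-p_k\ge(1+\eta)(a(1)-p_k).$$
Since $a(1/N)-p_k<\zeta^{2k}$, these inequalities imply
$$\zeta^{2k+1}<1-a(1)<\zeta^{2k-1}.$$
This holds for at most one $k$. The total probability is therefore at most $\rho(N+n(1+2\eta))=1$, and the stack is robust.

Choose $b_k\in(p_k,p_{k+1})$, and let $a^k$ correspond to the increasing concave utility $p_kq+(b_k-p_k)\min\{q,1/N\}$. Then $s_k=(b_k-p_k)/N$, and the mixed option of offer $k$ is worth at least $\rho Ns_k$. Lemma B.1 gives
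$$\frac{\mathrm{OPT}}{\mathrm{PRICE}}\ge\frac{nN}{(1+\varepsilon')(N+n(1+2\eta))}.$$
This tends to $N$ as $n\to\infty$ and $\eta,\varepsilon'\to0$. □

## C Missing details for Section 4

*Proof of Lemma 4.1.* Let $Y:=X-\tau=(1-c)X-S$. Then $Y\ge B\ge0$, and $Y(a,s)=0$ for $s>b(a)$. By (1), the derivative of $S(a,c)/(1-c)$ is $-Y(a,c)/(1-c)^2$ almost everywhere. Hence
$$S(a,c)=(1-c)\int_c^1\frac{Y(a,s)}{(1-s)^2}\,\mathrm ds.\tag{4}$$
Every outcome $(y,\tau)$ satisfies
$$\langle\phi(a),y\rangle-\tau=(1-\delta)(\langle a,y\rangle-\tau)+\delta(|y|-\tau).$$
Apply this to the outcomes of $a$ and $\phi(a)$, neither of whom gains by imitating the other. We obtain
$$Y(a,s)\le\frac{B(\phi(a),s)-(1-\delta)B(a,s)}\delta\le Y(\phi(a),s).$$
If $b(a)\le1-\gamma$, then by (4) the second term of $\widehat W_M(a,c)$ lies between $S(a,c)$ and $S(\phi(a),c)$. By Lemma 2.1(ii), the first term lies between $B(a,c)$ and $B(a,c-\delta)$. Since $B$ is nondecreasing in $a$ and $S$ is nonincreasing in $c$,
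$$W_M(a,c)\le\widehat W_M(a,c)\le W_M(\phi(a),c-\delta).$$

The function $\psi:=W_M(\phi(a),\cdot)$ is nonincreasing on $\mathbb R$, with values in $[0,1]$. Since $\phi(c)\le c+\delta$, we have $W_{M^\delta}(a,c)=\psi(\phi(c))/(1-\delta)\ge\psi(c+\delta)$. Conditionally on $A=a$, the density of $C$ is at most $m$, so
$$\mathbb E[\psi(C-\delta)-\psi(C+\delta)]\le m\int_{\mathbb R}\big(\psi(c-\delta)-\psi(c+\delta)\big)\,\mathrm dc\le2m\delta.\qquad\square$$

*Proof of Lemma 4.2.* We use two standard results.

- Uniformly bounded and uniformly Lipschitz convex functions on a cube of $\mathbb R^D$ have sup-norm covering numbers with $\log\mathcal N(\epsilon)=O(\epsilon^{-D/2})$ [Bronshtein, 1976].
- For a class of $[0,1]$-valued functions, symmetrization and chaining [Dudley, 1967] bound the expected uniform deviation of $n$-sample averages by a universal constant times
$$\inf_{\alpha>0}\Big(\alpha+n^{-1/2}\int_\alpha^1\sqrt{\log(2\mathcal N(\epsilon))}\,\mathrm d\epsilon\Big).$$

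Let $\mathcal C$ be the class of convex functions on the affine space of Assumption 1.5 that are $1$-Lipschitz in the sup norm and $[0,1]$-valued on its intersection with $\mathcal A$. Every norm in dimension at most $D$ is within a factor $\sqrt D$ of a Euclidean norm, and $\mathcal A$ has diameter at most $1$. So, on this intersection, $\mathcal C$ has $\log\mathcal N(\epsilon)\le\kappa_D\epsilon^{-D/2}$. For a fixed Borel $\omega\colon(0,1)\to[0,1]$, the same bound holds for the class $\{\omega(c)\chi(a):\chi\in\mathcal C\}$. Since $D>4$, the choice $\alpha=n^{-2/D}$ bounds its expected uniform deviation by $\kappa_Dn^{-2/D}$.

The functions $B(\cdot,s)$ and $B(\phi(\cdot),s)$ belong to $\mathcal C$. Thus $\widehat W_M$ is an integral over $s$ of products of the above form, with $\omega(c)=\mathbb I\{s\le c\le s+\delta\}$ or $\omega(c)=(1-c)\mathbb I\{c\le s\}$. Neither these weights nor the coefficients depend on $M$. The absolute values of the coefficients integrate to at most $2/\delta+2/(\gamma\delta)$. Moving the supremum inside the integral proves the lemma. □

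*Proof of Theorem 4.3.* The functions $\widehat W_M$ are uniformly bounded and equi-Lipschitz on the bounded, finite-dimensional set of reports allowed by Assumption 1.5. The algorithm can therefore select from a fixed finite set of mechanisms, and so do it measurably.

Let $\widehat M$ be the selection at time $t\ge2$, and let $\epsilon_t$ be the bound of Lemma 4.2 for $n=t-1$. For any fixed robust $M$, the empirical optimistic gain of $\widehat M$ is at least that of $M$, minus $\delta$. By Lemma 4.1, the empirical optimistic gain of $M$ has mean at least $\mathrm{GFT}(M)$. Applying Lemma 4.2, and then the second part of Lemma 4.1,
$$\mathbb E\big[\mathrm{GFT}(\widehat M^\delta)\big]\ge\mathrm{OPT}-\delta-\epsilon_t-2m\delta.$$
Summing over $t$ gives $R_T\le1+(2m+1)\delta T+\kappa_DT^{1-2/D}/(\gamma\delta)$. Substitute $\delta=T^{-1/D}$. □

## D Missing details for Section 5

Throughout, $C$ is uniform on $(0,1/2)$ and independent of the retailer, and $w_M(a):=\mathbb E[W_M(a,C)]$.

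A *menu* is a stack with a single offer, at price $1/2$, whose options include the full lot $e_1$. Menus are feasible. If $a$ picks $y$ from a menu $M$, then
$$w_M(a)=\langle a-\tfrac12,y\rangle+\tfrac14|y|.\tag{5}$$

An *offset* is an upper semi-continuous $d\colon Q\to[-1/8,1/8]$ with $d(1)=0$ and $d(q)\le(1/q-1)/8$. For every offset $d$ and lottery $y$,
$$\langle d,y\rangle\le\tfrac18(1-|y|).\tag{6}$$
Write $a_{d,s}:=\frac12+s+d$. Let $f(s)\propto e^{4s}$ be a probability density on $[-\frac14,\frac14]$, so that $f'=4f$ and $f(\frac14)<5$.

Fix an offset $d^\circ\le0$ and a distribution on a finite-dimensional set of offsets. The *base distribution* $\mathcal F$ draws an offset $d$ and then outputs:

- $a_{d,1/4}$ with probability $40/50$;
- $a^\circ:=a_{d^\circ,0}$ with probability $9/50$;
- $a_{d,s}$, with $s\sim f$, with probability $1/50$.

All these retailers have unit values in $[1/8,7/8]$.

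**Lemma D.1.** *Let $V:=\frac1{50}\big(20+\frac94+\frac1{16}f(\frac14)\big)$. Every robust $M$ satisfies $\mathbb E_{a\sim\mathcal F}[w_M(a)]\le V$, and every menu attains equality.*

*Proof.* Fix $d$ and write $a^+:=a_{d,1/4}$. With $\mu$ from Lemma 2.1, let
$$Z_1:=\int_0^{1/2}\big(1-X(a^+,c)\big)\,\mathrm dc,\qquad Z_2:=\mu\big((\tfrac12,1)\big).$$
For $c\le1/2$, inequality (6) gives $W(a^+,c)\le\frac34-c-\frac18(1-X(a^+,c))$. Together with (1), this yields
$$w_M(a^+)\le\tfrac12-\tfrac14Z_1,\qquad B(a^+,c)\le\tfrac14+Z_1.\tag{7}$$
Since $b(a^\circ)=1/2$, Lemma 2.1(i) gives $W(a^\circ,c)\le(\frac12-c)(1-Z_2)$. So
$$w_M(a^\circ)\le\tfrac14-\tfrac14Z_2.\tag{8}$$

For any retailer, (1) gives
$$w_M(a)=\int_0^{1/2}\big(2B(a,c)+2cX(a,c)\big)\,\mathrm dc+S(a,\tfrac12).$$
The derivative of $s\mapsto B(a_{d,s},c)$ is $X(a_{d,s},c)$ almost everywhere. Integrate by parts in $s$ and drop the nonpositive boundary term at $s=-1/4$:
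$$\mathbb E_s[w_M(a_{d,s})]\le f(\tfrac14)\int_0^{1/2}2cB(a^+,c)\,\mathrm dc+\mathbb E_s\Big[\int_0^{1/2}(2-8c)B(a_{d,s},c)\,\mathrm dc\Big]+\mathbb E_s\big[S(a_{d,s},\tfrac12)\big].\tag{9}$$
By (7), the first term is at most $\frac1{16}f(\frac14)+2Z_1$. By (1) and Lemma 2.1(i), the third is at most $Z_2/2$.

In the second term, the weight $2-8c$ has integral zero and absolute value at most $2$. By Lemma 2.1, for every $a$ and almost every $c$,
$$0\le B(a,0^+)-B(a,c)\le4\mu((0,c])\le4\big(1-X(a^+,c)\big).$$
So the second term is at most $8Z_1$, and
$$\mathbb E_s[w_M(a_{d,s})]\le\tfrac1{16}f(\tfrac14)+10Z_1+\tfrac12Z_2.$$
Adding $40$ times the first inequality of (7) and $9$ times (8) proves the bound.

Now let $M$ be a menu. Retailer $a^+$ picks $e_1$ by (6), and $a^\circ$ picks $e_1$ by the tie-breaking rule. So $w_M(a^+)=1/2$ and $w_M(a^\circ)=1/4$. The dropped boundary term is zero because $a_{d,-1/4}<1/2$, so (9) is an equality. Its first term is $\frac1{16}f(\frac14)$. The other two vanish, because $B(a,c)$ is constant in $c\le1/2$ and $S(a,\frac12)=0$. □

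*Proof of Theorem 5.1.* Draw a *pool* $a^1,\dots,a^n$ independently from $\mathcal F$, with $n\ge T$. In each round, let the retailer be a uniformly random member of the pool. Every pool gives an instance with $m=2$ and $\gamma=1/8$. It suffices to bound from below the regret averaged over the pool.

**Step 1. What an algorithm gains.** Fix a round $t\le T$. Let $J$ be the set of pool indices drawn before it, and let $k:=|J|\le T$. The set $J$ is independent of the pool. Given $J$ and the history, the members outside $J$ still have law $\mathcal F$. By Lemma D.1, the expected gain in round $t$ is at most
$$V+\frac1n\,\mathbb E\Big[\sum_{i\in J}\big(w_{M_t}(a^i)-V\big)\Big].\tag{10}$$
This is always at most $V+T/n$.

Suppose that $\mathcal F$ lives on an affine space of dimension $D\ge5$, and condition on $J$ with $k\ge2$. Take $\delta:=k^{-1/D}$ and fresh independent costs $C^i$. By Lemmas 4.1, 4.2, and D.1,
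$$\mathbb E\Big[\sum_{i\in J}w_{M_t}(a^i)\Big]\le\mathbb E\Big[\sup_M\sum_{i\in J}\widehat W_M(a^i,C^i)\Big]\le kV+\kappa_Dk^{1-1/D}.$$
The outer inequality is trivial for $k\le1$. Hence (10) is at most $V+\kappa_DT^{1-1/D}/n$.

**Step 2. The family for part (i).** Since $D<N$, we can choose distinct lots $q_1,\dots,q_D<1$. For $z\in\mathbb R^D$, define $d_z(1):=0$, $d_z(q_j):=z_j$ for $2\le j\le D$, and $d_z:=-1/8$ elsewhere. Let $a_z:=\frac12+z_1+d_z$. These functions form an affine space of dimension $D$.

Take $d^\circ:=d_0$. Draw $z_2,\dots,z_D$ independently and uniformly from $[0,2\eta]$, with $\eta>0$ so small that $d_z$ is an offset. Then $\mathcal F$ lives on this space, and we identify $a_z$ with $z$.

At price $1/2$, a lottery $y$ supported on $\{q_1,\dots,q_D,1\}$ is worth
$$z_1|y|+\sum_{j=2}^Dz_j\,y(\{q_j\})-\tfrac18\,y(\{q_1\})$$
to retailer $z$. This formula is a linear bijection between the $D+1$ weights of $y$ and the affine functions of $z$.

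Let $z^*:=(0,\eta,\dots,\eta)$. Pick $y^*$ with $D+1$ positive weights and total probability below $1$, whose affine function $\ell$ satisfies $\ell(z^*)>0$. A small enough weight on $q_1$ achieves this. Every affine function close to $\ell$ then comes from a lottery. Consequently, a small enough cube $K$ centered at $z^*$ has three properties.

- For each $v\in K$, there is a lottery $y^v$ whose worth to every retailer $z$ is
$$\ell(z)+\tfrac12\|z-z^*\|_2^2-\tfrac12\|z-v\|_2^2 .$$
This expression is affine in $z$, and its coefficient of $z_1$ shows that $|y^v|=|y^*|+v_1$.
- For $z,v\in K$, this worth exceeds $\max\{0,z_1\}$, so $z$ prefers $y^v$ to both $0$ and $e_1$.
- On $K$, the distribution $\mathcal F$ has a density bounded above and below by positive constants.

Among options of the form $y^v$, every retailer $z$ prefers the one whose $v$ is nearest to $z$.

**Step 3. A menu tailored to the pool.** Divide $K$ into $\lceil n^{1/D}\rceil^D$ equal cubic cells, of side $h=\Theta(n^{-1/D})$. Let $M_0$ be the menu consisting of $0$, $e_1$, and $y^v$ for every cell center $v$. It does not depend on the pool, so its expected value on the pool is $V$ by Lemma D.1.

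Call a member $z$ *good* if:

- the closed ball of radius $h\sqrt D$ around $z$ lies in $K$ and contains no other member;
- $z_1\ge v_1+h/4$, where $v$ is the center of its cell.

Each such ball has $\mathcal F$-probability $O(1/n)$. So, for large $n$, each member is good with probability bounded below by a positive constant. Form $M_1$ from $M_0$ by adding $y^z$ for every good $z$.

No member $z'$ other than $z$ picks $y^z$. Indeed, the segment from $z'$ to $z$ meets the boundary of the ball around $z$ at a point of $K$. That point is within $h\sqrt D/2$ of a cell center, which is therefore closer to $z'$ than $z$ is. Thus members that are not good keep their choices.

A good member $z$ almost surely switches from $y^v$ to $y^z$. The worth of its option does not decrease, and its expected quantity increases by at least $h/4$. By (5), its contribution increases by at least $h/16$. Hence, for some $\kappa>0$ depending only on $D$ and $N$, and all large $n$,
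$$\mathbb E[\mathrm{OPT}]\ge V+\kappa n^{-1/D}.$$
Take $n=LT$. By Step 1, the average regret is at least
$$\big(\kappa L^{-1/D}-\kappa_D/L\big)\,T^{1-1/D}.$$
A large enough constant $L$ proves part (i).

**Step 4. Part (ii).** Fix $2n$ lots in $[1/4,1/2]$, and let $d^\circ:=0$. To draw an offset, choose one of these lots $q$ uniformly, and set $d(q):=1/8$ and $d:=0$ elsewhere. Let $M_0$ be the menu $\{0,e_1\}$, whose expected value on the pool is $V$.

Call a member *good* if it is $a_{d,s}$ with $s\in(-1/8,0)$ and no other member drew the same lot. This has probability at least an absolute positive constant. For each good member, add the option of receiving its lot $q$ with certainty.

A good member bought nothing under $M_0$. It now picks its own option, and by (5) contributes at least $q/4\ge1/16$. To any other member $a_{d',s'}$, this option is worth $qs'$. That is less than $\max\{0,s'\}$ unless $s'=0$, in which case the tie goes to $e_1$. So no other member picks it.

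Hence $\mathbb E[\mathrm{OPT}]\ge V+\kappa$ for an absolute constant $\kappa\in(0,1)$. With $n:=\lceil2T/\kappa\rceil$, the bound $V+T/n$ from Step 1 shows that the average regret is at least $\kappa T/2$. □
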